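# A Short Proof of the Regret Bounds for Learning the Switching Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

De Rooij and Van Erven [2009] showed that the switching rate of `Fixed-Share` can be learned on an explicit grid of Bernoulli parameters. Their regret is at most $\frac12\ln(T-1)+2.8$ nats if the horizon $T$ is given, and at most $\log 3\,\big(\frac12\ln(T-1)+\ln\ln T\big)+23.1$ nats if the grid is refined online.

We give a short, self-contained proof of both bounds for the same algorithms, with 2.4 in place of 23.1. The key fact is that the likelihood of a new midpoint is at most the *sum* of the likelihoods of its two neighbours. A refinement therefore costs at most a factor of 3, and there are no approximation errors to add up.

## 1 Introduction

A forecaster observes outcomes $x_1,x_2,\ldots$ from a countable set, one at a time. Before round $t$, each of $n\ge2$ experts $\xi$ announces a distribution $P_\xi(\cdot\mid x^{t-1})$ for the next outcome, where $x^{t-1}=x_1,\ldots,x_{t-1}$. The forecaster combines these into a prediction $P(\cdot\mid x^{t-1})$. After $T$ rounds its *logarithmic loss* is $-\ln P(x^T)$, where $P(x^T)=\prod_{t}P(x_t\mid x^{t-1})$, and its *regret* against another strategy $Q$ is $\ln\big(Q(x^T)/P(x^T)\big)$. Throughout, $\ln$ has base $e$ and $\log$ has base two.

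When the best expert changes over time, a natural strategy is `Fixed-Share` [Herbster and Warmuth, 1998], which expects a change of expert with probability $\alpha$ in every round. A good value of this *switching rate* is rarely known beforehand, so one would like small regret against all values at once. Our proof builds on two earlier approaches.

**Mixing over a Fixed Grid** A Bayesian mixture over all rates has regret $\frac12\ln T+O(1)$, but takes time quadratic in $T$ [Volf and Willems, 1998]. Monteleoni and Jaakkola [2003] obtain such a bound with only $O(\sqrt T)$ rates, chosen with knowledge of $T$. They measure the cost of rounding the best rate by a Kullback-Leibler divergence; Koolen and de Rooij [2013] generalise this analysis.

**Refining the Grid** De Rooij and Van Erven [2009] use an explicit grid, which their algorithm `Refine-Online` makes finer as data arrive. Their Theorem 1 is the subject of this paper, and theirs is the only proof of it known to us. It begins with a three-parameter divergence bound (their Lemma 3), from which it derives the cost of replacing a parameter by its *best* neighbour in the grid (Lemmas 4, 6 and 7). This cost is paid again at each refinement. The resulting series is summed by approximately inverting the refinement schedule, using an inequality whose proof is omitted (Lemma 5).

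**Counting Both Neighbours** A new midpoint inherits weight from two neighbours, and the analysis becomes easier if neither contribution is discarded. Together they make up for the entire rounding error. The series and the inversion of the schedule then disappear. A crude estimate of the likelihood now suffices, so one second derivative replaces the four divergence lemmas.

From the original proof we keep the reduction to binary sequences and the idea of an induction over the weights of the grid points. Its authors also remark, in their conclusion, that their analysis uses only one of the two neighbours. Comparing a maximum with grid values by a Taylor expansion at the maximum is a classical device in approximation theory [Ehlich and Zeller, 1964], and our second-derivative bound is in the spirit of the inequalities of Lorentz [1963] for polynomials with positive coefficients. No result from these papers is assumed in our proofs.

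**Outline** Section 2 states the theorem and reduces it to the prediction of binary sequences. Section 3 defines the grids and the two algorithms, and presents the Neighbour Lemma and its consequences. The proofs for that section are in Appendix A.

## 2 Switching Algorithms as HMMs

We use the models and terminology of De Rooij and Van Erven [2009], leaving the time index out of the hidden states.

### 2.1 Bernoulli HMMs and Their Tracking HMMs

Let $P_\alpha$ be the distribution of independent bits that equal 1 with probability $\alpha$. A *Bernoulli HMM* (hidden Markov model) $\mathbb B$ draws rates $\alpha_1,\alpha_2,\ldots$ from a Markov chain with finitely many states at each time, and then draws bit $y_t$ from $P_{\alpha_t}$. We write $\mathbb B(y^t)$ for the marginal probability of $y^t$.

The associated *tracking HMM* $\mathbb S$ uses these bits to select experts. The first expert $\xi_1$ is uniformly distributed. If $y_t=0$ then $\xi_{t+1}=\xi_t$, and if $y_t=1$ then $\xi_{t+1}$ is uniform among the other $n-1$ experts. Outcome $x_t$ is predicted by $\xi_t$. Thus

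$$\mathbb S(x^T)=\sum_{\xi^T}\frac{\mathbb B(y^{T-1})}{n(n-1)^{y_1+\cdots+y_{T-1}}}\prod_{t=1}^T P_{\xi_t}(x_t\mid x^{t-1}),\tag{1}$$

where in each term $y_t$ indicates whether $\xi_{t+1}\ne\xi_t$. The choice $\mathbb B=P_\alpha$ gives `Fixed-Share`, denoted $\mathbb F_\alpha$.

### 2.2 Regret Bounds

The following reduction is the case of their Lemma 1 that we need.

**Lemma 1** (Lifting Lemma). *If $P_\alpha(y^{T-1})\le C\,\mathbb B(y^{T-1})$ for all $y^{T-1}$, then $\mathbb F_\alpha(x^T)\le C\,\mathbb S(x^T)$ for all $x^T$.*

*Proof.* Compare the two instances of (1) term by term. □

Section 3 defines the Bernoulli HMMs $\mathbb B_{\text{Bayes}}$ and $\mathbb B_{\text{ro}}$. Their tracking HMMs are $\mathbb S_{\text{Bayes}}$ and $\mathbb S_{\text{ro}}$, and the latter is `Refine-Online`. Applying Lemma 1 to Theorems 2 and 3 below, with $t=T-1$, yields the main result.

**Theorem 1** (Learning the Switching Rate). *For every $T>1$, every $\alpha\in[0,1]$ and all data $x^T$,*

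$$\ln\frac{\mathbb F_\alpha(x^T)}{\mathbb S_{\text{Bayes}}(x^T)}\le\tfrac12\ln(T-1)+2.8,$$

$$\ln\frac{\mathbb F_\alpha(x^T)}{\mathbb S_{\text{ro}}(x^T)}\le\log3\,\Big(\tfrac12\ln(T-1)+\ln\ln T\Big)+2.4.$$

(If $\mathbb F_\alpha(x^T)=0$, read the left-hand sides as $-\infty$.)

## 3 Discretised Bernoulli Sources

**Preliminaries** We parametrise rates by angles, $\alpha=\sin^2\phi$ with $\phi\in[0,\pi/2]$, and write $P_\phi$ for the corresponding source. The letters $\phi$ and $\psi$ always denote angles.

### 3.1 Discretisation and Neighbours

**Definition 1.** For an integer $k\ge1$ let $\delta_k=\pi2^{-k-1}$. The *$k$-discretisation* is

$$\mathcal D_k=\{\tfrac12\delta_k,\ \delta_k,\ 2\delta_k,\ \ldots,\ (2^k-1)\delta_k,\ \tfrac\pi2-\tfrac12\delta_k\}.$$

It has $2^k+1$ points, of which we call the first and last *extreme*. The set $N_k(\psi)$ of *neighbours* of an angle $\psi$ is $\{\psi\}$ if $\psi\in\mathcal D_k$. Otherwise it consists of the nearest point of $\mathcal D_k$ on each side of $\psi$ where there is one.

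Note that $\mathcal D_{k+1}$ consists of $\mathcal D_k$, two new extreme points, and the points $(i+\frac12)\delta_k$ for $1\le i\le 2^k-2$. Each of the latter lies midway between its two neighbours in $\mathcal D_k$.

All of the calculus in the proof is contained in the next lemma.

**Lemma 2** (Neighbour Lemma). *Suppose $1\le t\le4^{k-1}$. For every $y^t\in\{0,1\}^t$ and $\psi\in[0,\pi/2]$,*

$$P_\psi(y^t)\le c\sum_{\phi\in N_k(\psi)}P_\phi(y^t),\qquad c=\begin{cases}1&\text{if $\psi\in\mathcal D_k$ or $\psi$ is midway between two neighbours,}\\ 6/5&\text{if $\psi<\frac12\delta_k$ or $\psi>\frac\pi2-\frac12\delta_k$,}\\ 2&\text{otherwise.}\end{cases}$$

*In particular, for every $\alpha\in[0,1]$,*

$$P_\alpha(y^t)\le2\sum_{\phi\in\mathcal D_k}P_\phi(y^t).\tag{2}$$

### 3.2 The Offline HMM $\mathbb B_{\text{Bayes}}$

**Definition 2.** Given the horizon $T$, let $k=\big\lceil\frac12\log\big(T\pi^2(2-\sqrt2)\big)\big\rceil$. The Bernoulli HMM $\mathbb B_{\text{Bayes}}$ draws an angle uniformly from $\mathcal D_k$ and never changes it.

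In view of (2), bounding its regret only requires counting the grid points.

**Theorem 2** (Offline Discretisation). *Let $t\ge1$ be either $T-1$ or $T$. For every $y^t$ and $\alpha\in[0,1]$,*

$$\ln\frac{P_\alpha(y^t)}{\mathbb B_{\text{Bayes}}(y^t)}\le\tfrac12\ln t+2.8.$$

### 3.3 The Online HMM $\mathbb B_{\text{ro}}$

The online algorithm uses the grid $\mathcal D_{k(t)}$ at time $t$. We call the integer-valued schedule $k(\cdot)$ *admissible* if

$$k(1)=1,\qquad k(t+1)-k(t)\in\{0,1\},\qquad t\le4^{k(t)-1}\qquad\text{for all }t\ge1.$$

**Definition 3.** The Bernoulli HMM $\mathbb B^k_{\text{ro}}$ draws its first angle uniformly from $\mathcal D_1$. The angle is unchanged from time $t$ to $t+1$ if $k(t+1)=k(t)$. When the schedule rises from $j$ to $j+1$, the angle moves from $\phi\in\mathcal D_j$ to $\psi\in\mathcal D_{j+1}$ with probability[^1]

$$d_j(\phi,\psi)=\begin{cases}0&\text{if }\phi\notin N_j(\psi),\\ 1/2&\text{if }\phi\in N_j(\psi)\text{ and }\min\{\phi,\frac\pi2-\phi\}\le\delta_j,\\ 1/3&\text{otherwise.}\end{cases}$$

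We write $\mathbb B_{\text{ro}}$ for the model with the schedule of `Refine-Online`,

$$\kappa(t)=\big\lfloor\tfrac12\log t+\log\log(t+1)\big\rfloor+1.$$

[^1]: This is the original formula. It leaves one row unnormalised: the only successor of $\pi/4\in\mathcal D_1$ is $\pi/4$ itself, so we take $d_1(\pi/4,\pi/4)$ to be 1 rather than $1/2$. Theorem 1 also holds without this repair. Lemma 3 only needs this weight to be at least $1/3$. Equation (1) sums out this transition only when $T=2$, where the weight $1/2$ would replace $\mathbb B_{\text{ro}}(y_1)=1/2$ by $5/12$, still above the required $1/6$.

Fix the binary data, and let $w_t(\phi)$ be the joint probability under $\mathbb B^k_{\text{ro}}$ of observing $y^t$ and using angle $\phi$ at time $t$. By the Neighbour Lemma these weights satisfy an invariant without error terms.

**Lemma 3** (Refinement Invariant). *For an admissible schedule, every $t\ge1$ and every $\phi\in\mathcal D_{k(t)}$,*

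$$w_t(\phi)\ge3^{-k(t)}P_\phi(y^t).$$

Summing over the grid gives the regret bound.

**Theorem 3** (Online Discretisation). *For an admissible schedule, every $y^t$ with $t\ge1$ and every $\alpha\in[0,1]$,*

$$P_\alpha(y^t)\le2\cdot3^{k(t)}\,\mathbb B^k_{\text{ro}}(y^t).\tag{3}$$

*The schedule $\kappa$ is admissible, and*

$$\ln\frac{P_\alpha(y^t)}{\mathbb B_{\text{ro}}(y^t)}\le\log3\,\Big(\tfrac12\ln t+\ln\ln(t+1)\Big)+2.4.$$

## 4 Conclusion

Both regret bounds follow from a single comparison between a likelihood and the sum of its values at neighbouring grid points. The argument has two by-products, neither of which is needed for Theorem 1.

**A Coarser Schedule** In the original analysis, the $\log\log$ term in $\kappa$ makes the series of errors converge. Here it can be dropped. The schedule $k(t)=\lceil\frac12\log t\rceil+1$ is admissible, so by (3) and Lemma 1 its regret is at most $\frac12\log3\,\ln(T-1)+\ln18$. It uses only $O(\sqrt t)$ grid points at time $t$, which lowers the running time of the forward algorithm from $n\cdot O(T\sqrt T\log T)$ to $n\cdot O(T\sqrt T)$.

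**The Factor $\log3$** De Rooij and Van Erven ask whether a better refinement rule or analysis can remove the factor $\log3$, allowing an extra $O(\log\log T)$. A small change to the rule suffices. Let each old point give $1/4$ of its weight to each new midpoint of which it is a neighbour, give $1/2$ to any new extreme point of which it is the neighbour, and keep the rest.

**Proposition 1.** *With this rule and the schedule $\kappa$, the regret against every $\mathbb F_\alpha$ is at most $\frac12\ln T+\ln\ln T+O(1)$.*

**Future Research** These two improvements pull in different directions, because the proof of Proposition 1 does need the finer schedule. We have not determined whether a local refinement rule can attain regret $\frac12\ln T+O(1)$ with only $O(\sqrt t)$ grid points at time $t$.

## A Proofs

**Neighbour Lemma (Lemma 2)** Put $h=\delta_k/2$, so that $th^2\le\pi^2/64<1/6$. Write $f(\phi)=P_\phi(y^t)=\sin^a\phi\,\cos^b\phi$, where $a$ and $b$ are nonnegative integers with $a+b=2t$. On $(0,\pi/2)$ we have $f'/f=a\cot\phi-b\tan\phi$, and hence

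$$f''/f=a(a-1)\cot^2\phi+b(b-1)\tan^2\phi-2ab-2t.$$

If $ab=0$, this is at least $-2t$. Otherwise the AM-GM inequality shows that the first two terms sum to at least $2(a-1)(b-1)\ge2ab-4t$. In both cases

$$f''\ge-6tf.\tag{4}$$

The lemma is trivial for $\psi\in\mathcal D_k$. Suppose $\psi$ has two neighbours $\phi_1<\phi_2$. On $[\phi_1,\phi_2]$ consider

$$g(\phi)=f(\phi)+f(\phi_1+\phi_2-\phi),$$

which equals $f(\phi_1)+f(\phi_2)$ at both endpoints. Let $M$ be its maximum, so that $g''\ge-6tM$ by (4). At an interior maximum $g'$ vanishes and some endpoint is within distance $h$, so Taylor's theorem gives

$$f(\phi_1)+f(\phi_2)\ge(1-3th^2)M\ge M/2.\tag{5}$$

If the maximum is at an endpoint, (5) is immediate. Now $M\ge g(\psi)\ge f(\psi)$ gives $c=2$. At the midpoint $g(\psi)=2f(\psi)$, which gives $c=1$.

Finally, if $\psi<h$, its only neighbour is $h$. Since $\sin^ah\ge f(\psi)$ and $\cos^bh\ge(1-h^2)^t\ge1-th^2$,

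$$f(h)\ge(1-th^2)f(\psi)\ge\tfrac56f(\psi).\tag{6}$$

The case $\psi>\pi/2-h$ is symmetric. □

**Offline Discretisation (Theorem 2)** Since $4<\pi^2(2-\sqrt2)<6$ and $t\le T\le2t$, we have $4t\le4^k<24T\le48t$. So Lemma 2 applies, and $|\mathcal D_k|=2^k+1\le8\sqrt t$. By (2),

$$P_\alpha(y^t)\le2|\mathcal D_k|\,\mathbb B_{\text{Bayes}}(y^t)\le16\sqrt t\;\mathbb B_{\text{Bayes}}(y^t),$$

and $\ln16<2.8$. □

**Refinement Invariant (Lemma 3)** We use induction on $t$. For $t=1$ equality holds, because $|\mathcal D_1|=3$. If $k(t+1)=k(t)$, the step to $t+1$ multiplies both sides by $P_\phi(y_{t+1})$. Otherwise let $j=k(t)$ and $\psi\in\mathcal D_{j+1}$. As $t\le4^{j-1}$, Lemma 2 gives

$$\sum_{\phi\in N_j(\psi)}d_j(\phi,\psi)P_\phi(y^t)\ge\tfrac13P_\psi(y^t).\tag{7}$$

Indeed, if $\psi$ is extreme, then $c=6/5$ and the single transition probability is $1/2$, which yields the factor $5/12>1/3$. For every other $\psi$ we have $c=1$, and the transition probabilities are at least $1/3$. By the induction hypothesis and (7),

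$$w_{t+1}(\psi)=P_\psi(y_{t+1})\sum_{\phi\in N_j(\psi)}d_j(\phi,\psi)\,w_t(\phi)\ge3^{-j-1}P_\psi(y^{t+1}).\qquad\square$$

**Online Discretisation (Theorem 3)** Sum Lemma 3 over $\phi\in\mathcal D_{k(t)}$ and apply (2) to obtain (3).

For admissibility of $\kappa$, note that $\kappa(1)=1$ and $\kappa(2)=2$. For $t\ge2$ the quantity $\sqrt t\log(t+1)$ grows by a factor of at most $(1+1/t)^{3/2}<2$ per step, so $\kappa$ has increments 0 or 1. For $t\ge3$ we have $4^{\kappa(t)}>t\log^2(t+1)\ge4t$. Thus (3) applies, and

$$\ln\big(2\cdot3^{\kappa(t)}\big)\le\log3\,\Big(\tfrac12\ln t+\ln\ln(t+1)\Big)+\ln6-\log3\cdot\ln\ln2.$$

The constant is $2.372\ldots<2.4$. □

This completes the proof of Theorem 1.

**The Modified Rule (Proposition 1)** Consider the refinement after time $t$, with $j=\kappa(t)$, and put $\varepsilon_j=3t(\delta_j/2)^2<1/2$. Under the modified rule, (7) holds with $\frac12(1-\varepsilon_j)$ in place of $\frac13$. For old points this is because they keep at least half their weight. For midpoints it follows from the first inequality in (5) and $M\ge2f(\psi)$, and for extreme points from the first inequality in (6).

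Since $t4^{-j}<1/\log^2(t+1)$ and $j\le3\log(t+1)$, we have $\varepsilon_j=O(j^{-2})$. Hence $\rho=\prod_{j\ge1}(1-\varepsilon_j)$ is a positive absolute constant. The induction of Lemma 3 now gives $w_t(\phi)\ge\frac23\rho\,2^{-\kappa(t)}P_\phi(y^t)$. By (2) and Lemma 1, the regret is at most

$$\kappa(T-1)\ln2+\ln(3/\rho)\le\tfrac12\ln T+\ln\ln T+O(1).\qquad\square$$
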